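# Inconsistent Signal Feasibility Problems: An Axiomatic Derivation of Parallel Projections and Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider rules that assign a nonempty compact convex solution set to every finite weighted family of nonempty compact convex constraint sets in $\mathbb R^N$. For $N\ge3$, we determine all the rules that obey five axioms, none of which mentions a particular distance, an objective function, or a symmetry. Each such rule is described by a parallel projection equation. The projections come from a single positive definite, possibly nonsymmetric, bilinear form, and the weights depend on the residuals. A sixth axiom, which asks that samplewise constraints be treated sample by sample, leaves only least-squares rules. Under additional compatibility conditions, the characterization of least squares extends to closed convex sets in a Hilbert space, one of which is bounded. The five axioms are independent, and the classification fails in the plane.**

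## I. Introduction

Set theoretic signal synthesis represents each piece of information about a signal by a convex set $S_i$ in a signal space $\Xi$, and accepts as a solution any point

$$a\in S_1\cap\cdots\cap S_m \tag{1}$$

(see [5]). This formulation requires neither a distance nor a cost. Inaccurate data or conflicting specifications, however, often make the intersection empty, and one must then decide what a solution is.

Serial projection algorithms do not settle the matter. When one set is bounded they approach a cycle [12], but for three or more sets these cycles have no variational characterization [1], and they need not converge as the relaxations vanish [8]. Combettes [6] proposed to minimize

$$\Phi(a)=\frac12\sum_{i=1}^m w_i\,d(a,S_i)^2 \tag{2}$$

over a Hilbert space, with positive weights of sum one. Using Pierra's product space [19], he showed that the minimizers are the solutions of

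$$a=\sum_{i=1}^m w_iP_{S_i}a \tag{3}$$

and that parallel projections converge to them when one set is bounded. The criterion (2) was motivated by analogy with overdetermined linear systems. Many alternatives have since been studied, among them Bregman proximity functions [3] and relaxations by monotone operators [7]; see the review [4]. Each starts by adding to (1) a geometry that (1) does not contain. It is thus natural to ask how much of (2) and (3) is a choice, and how much is forced.

In this paper, we start from an arbitrary rule that returns a compact convex solution set, and we make five demands.

1. Consistent problems keep their solutions.
2. A group of constraints that a signal already solves does not affect whether it solves the rest.
3. A convex property implied by each constraint is enjoyed by the solutions.
4. One may reason by cases.
5. Limits of solutions are solutions.

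Our main result, Theorem 2, states that for compact convex constraints in $\mathbb R^N$, $N\ge3$, these demands force an equation of the form

$$\sum_{i=1}^m w_i\,f(P_{S_i}a-a)=0. \tag{4}$$

Here the projections are taken with respect to one positive definite bilinear form, and $f$ is a continuous monotone map that multiplies each nonzero vector by a positive scalar. Conversely, every such equation defines a rule that meets the demands. Thus projections, their averaging, monotonicity, and even translation invariance are conclusions rather than hypotheses. One more demand singles out (2).

Several ingredients have antecedents.

- Csiszár [9] derived least squares and maximum entropy axiomatically as ways of selecting a point from a *consistent* system of linear equations.
- Our second axiom is a two-sided relative of the consistency axiom of social choice [20]. The first is a postulate of belief merging [16], and the fourth is the "Or" rule of nonmonotonic logic [17].
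- For point data, weighted averages have been derived from a concatenation axiom in [2] and from a marginalization axiom in [18]. Our treatment of singletons is similar in spirit.
- In location theory, the requirement that optimal points lie in the convex hull of the data characterizes inner product norms in dimension at least three [10]. There, a norm and an objective are given in advance.

To our knowledge, rules for inconsistent convex constraints have not previously been classified.

Section II states the axioms and describes a rule at a single signal. Section III uses product spaces to construct rules and to compare two signals. The classification and the characterization of least squares are proved in Section IV. Section V gives applications and counterexamples, and Section VI concludes.

## II. Theory

The proofs for this section are in the Appendix.

### A. Notations and Assumptions

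Except in Section IV-C, $\Xi=\mathbb R^N$, with canonical basis $(e_k)$. The usual scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$ serve for computation and play no role in the axioms. We denote by $\mathcal K$ the class of nonempty compact convex subsets of $\Xi$. It carries the Hausdorff topology, which is the same for all norms.

A *formulation* is a formal sum $F=\sum_{i=1}^m w_i[S_i]$, where $m\ge1$, $w_i>0$, and $S_i\in\mathcal K$. The order of the terms is immaterial, the weights of equal sets add up, and terms of weight zero are dropped. We write $[s]$ for $[\{s\}]$.

A *rule* is a map $G$ that assigns to each formulation a set $G(F)\in\mathcal K$, with $G(tF)=G(F)$ for $t>0$. In particular, solution sets are assumed to be convex, like the constraints. The axioms are as follows.

**(R1) Feasibility.** If the sets of $F$ have a common point, then $G(F)$ is their intersection.

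**(R2) Pooling.** If $a\in G(F)$, then $a\in G(F+F')$ if and only if $a\in G(F')$.

**(R3) Unanimity.** A convex set that contains every set of $F$ contains $G(F)$.

**(R4) Cases.** If $S,S',S''\in\mathcal K$, $S=S'\cup S''$, and $w>0$, then

$$G(F+w[S])\subset G(F+w[S'])\cup G(F+w[S'']).$$

**(R5) Closedness.** Let $w^n\to w$ in $\mathbb R_+^m\setminus\{0\}$, let $S_i^n\to S_i$ in $\mathcal K$, and let $a_n\to a$. If $a_n\in G(\sum_i w_i^n[S_i^n])$ for all $n$, then $a\in G(\sum_iw_i[S_i])$.

### B. Classical Tools

A *positive form* is a bilinear form $B$ on $\Xi$ with $B(v,v)>0$ for $v\ne0$. It need not be symmetric. For $a\in\Xi$ and $S\in\mathcal K$, there is exactly one $p\in S$ such that

$$(\forall x\in S)\quad B(p-a,x-p)\ge0 \tag{5}$$

(see [15]). We call it the $B$-projection $P_Sa$. By uniqueness and compactness, it is continuous in $(a,S)$. When $B$ is symmetric, it is the nearest point for the scalar product $B$.

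We use the fundamental theorem of projective geometry in a form that does not require surjectivity. Over $\mathbb R$, semilinear maps are linear.

*Proposition 1* [11]: Suppose that a map between the projective spaces of two real vector spaces is injective, sends collinear triples to collinear triples, and has a range that is not contained in a line. Then it is induced by an injective linear map. □

*Proposition 2:* Let $(x_j)_{j\in J}\subset\mathbb R^d$ and $(y_j)_{j\in J}\subset\mathbb R^k$. Suppose that the convex cone generated by the $x_j$ is $\mathbb R^d$, and that $\sum_jw_jx_j=0$ implies $\sum_jw_jy_j=0$ for all finitely supported $w\ge0$. Then there is a linear map $L$ with $y_j=Lx_j$ for every $j$. □

### C. Pulls

A signal turns out to be a solution exactly when certain vectors attached to the constraints cancel.

*Proposition 3:* Let $N\ge3$ and let $G$ be a rule satisfying (R1)–(R3) and (R5). There is a continuous map $\varphi:\Xi\times\mathcal K\to\Xi$ such that

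$$a\in G\Big(\sum_iw_i[S_i]\Big)\iff\sum_iw_i\,\varphi(a,S_i)=0. \tag{6}$$

Moreover, $\varphi(a,S)=0$ if and only if $a\in S$, and

$$(\forall v\ne0)\quad\varphi(a,\{a+v\})=\rho_a(v)\,v\quad\text{with }\rho_a(v)>0. \tag{7}$$

□

We call $\varphi(a,S)$ the *pull* of $S$ at $a$.

### D. Projections

Reasoning by cases shows that a set pulls like one of its points. Feasibility determines which one.

*Proposition 4:* Suppose in addition that (R4) holds. For every $a\in\Xi$ there is a positive form $B_a$ such that, for every $S\in\mathcal K$, we have $\varphi(a,S)=\varphi(a,\{p\})$, where $p$ is the $B_a$-projection of $a$ onto $S$. □

At this stage both $B_a$ and $\rho_a$ may vary with $a$.

## III. Formalization in a Product Space

### A. Construction of Rules

We call a pair $(B,f)$ *admissible* if $B$ is a positive form and $f:\Xi\to\Xi$ is a continuous map such that $f(0)=0$, $f(v)=\rho(v)v$ with $\rho(v)>0$ for $v\ne0$, and

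$$(\forall v,v'\in\Xi)\quad B(f(v)-f(v'),v-v')\ge0. \tag{8}$$

Let $G_{B,f}(F)$ be the set of solutions of (4), with $B$-projections. For a signal that violates some constraint, (4) says that $a$ is the average of its projections onto the violated sets, with weights proportional to $w_i\rho(P_{S_i}a-a)$.

As in [6], [19], this is a two-set problem in $\Xi^m$. Equip that space with the form $\sum_iw_iB(x_i,y_i)$. Let $\mathbf D$ be the diagonal, let $\mathbf S=S_1\times\cdots\times S_m$, and let $\mathbf f$ act as $f$ on each factor. Then (4) reads

$$\mathbf a\in\mathbf D,\qquad P_{\mathbf D}\,\mathbf f(P_{\mathbf S}\mathbf a-\mathbf a)=\mathbf 0 .$$

When $f$ is the identity, this is the fixed point equation of $P_{\mathbf D}\circ P_{\mathbf S}$. In general, it is a monotone relaxation of the kind considered in [7].

*Theorem 1:* For every admissible pair, $G_{B,f}$ is a rule satisfying (R1)–(R5). □

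*Proof:* Write $v_i(a)=P_{S_i}a-a$ and $T(a)=\sum_iw_if(v_i(a))$. By (5),

$$B\big(f(v_i(a))-f(v_i(b)),\,P_{S_i}a-P_{S_i}b\big)\le0 .$$

Subtract this from (8), written for $v_i(a)$ and $v_i(b)$, and sum over $i$. We obtain $B(T(a)-T(b),b-a)\ge0$. Hence $T(a)=0$ implies that $B(T(b),a-b)\ge0$ for all $b$. The converse follows by taking $b=a+th$ with $h$ arbitrary and $t\downarrow0$. The zero set of $T$ is therefore closed and convex.

A zero of $T$ is a convex combination of its projections, so it lies in $K=\operatorname{conv}\bigcup_iS_i$. This gives compactness and (R3).

By Brouwer's theorem, $a=P_K(a+T(a))$ for some $a\in K$. Then $B(T(a),x-a)\le0$ for all $x\in K$. Taking $x=P_{S_i}a$ and forming a positive combination gives $B(T(a),T(a))\le0$. Hence the zero set is nonempty.

If $z\in\bigcap_iS_i$, then (5) gives $B(v_i(a),z-a)\ge B(v_i(a),v_i(a))$. Thus $T(a)=0$ if and only if every $v_i(a)$ vanishes, which is (R1). Axiom (R2) holds because $T$ is additive in $F$. For (R4), note that $P_Sa$ lies in $S'$ or in $S''$, and is then the projection of $a$ onto that set. Axiom (R5) follows from continuity. ◇

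### B. Comparing Two Signals

To relate the forms of Proposition 4 to one another, we work in $\Xi^2$ and use the convexity of the solution sets.

*Proposition 5:* Under the assumptions of Proposition 4, let $a\ne b$ and $e=b-a$. There exists $\kappa>0$ such that

$$(\forall S\in\mathcal K)\quad B_a(\varphi(a,S),e)\ \ge\ \kappa\,B_b(\varphi(b,S),e). \tag{9}$$

□

*Proof:* Let $x=(a+b)/2$. Given $v$ with $B_a(v,e)>0$, consider the test set $\operatorname{conv}\{a+\varepsilon v,x,b\}$. For small $\varepsilon>0$, (5) shows that the $B_a$-projection of $a$ onto it is $a+\varepsilon v$. Its pull at $a$ is thus a positive multiple of $v$, and its pulls at $x$ and $b$ vanish. Exchanging $a$ and $b$ gives a second family of test sets.

Suppose that the pairs $(\varphi(a,S),\varphi(b,S))$, $S\in\mathcal K$, generate $\Xi^2$ as a convex cone. A solution set that contains $a$ and $b$ contains $x$. By (6) and Proposition 2, there are linear maps $L_1,L_2$ with

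$$(\forall S\in\mathcal K)\quad\varphi(x,S)=L_1\varphi(a,S)+L_2\varphi(b,S).$$

The test sets show that each $L_j$ vanishes on an open half-space. So $\varphi(x,\cdot)=0$, contrary to (7).

The cone therefore lies in a closed half-space. That is, there is $(\alpha,\beta)\ne(0,0)$ with

$$(\forall S\in\mathcal K)\quad\langle\alpha\mid\varphi(a,S)\rangle+\langle\beta\mid\varphi(b,S)\rangle\ge0 .$$

By the first family of test sets, $\langle\alpha\mid v\rangle\ge0$ whenever $B_a(v,e)>0$. Hence $\langle\alpha\mid\cdot\rangle=\kappa_1B_a(\cdot,e)$ with $\kappa_1\ge0$. Likewise, $\langle\beta\mid\cdot\rangle=-\kappa_2B_b(\cdot,e)$ with $\kappa_2\ge0$. The choice $S=\{b+e\}$ excludes $\kappa_1=0<\kappa_2$, and the choice $S=\{a-e\}$ excludes $\kappa_2=0<\kappa_1$. Take $\kappa=\kappa_2/\kappa_1$. ◇

## IV. Simultaneous Projection Rules

### A. Classification

*Theorem 2:* Let $N\ge3$. A rule satisfies (R1)–(R5) if and only if it equals $G_{B,f}$ for an admissible pair $(B,f)$. Each of $B$ and $f$ is unique up to a positive constant factor. □

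*Proof:* Sufficiency is Theorem 1. Let $G$ satisfy the axioms, and take $\varphi$, $\rho_a$, and $B_a$ from Propositions 3 and 4.

*Step 1: Turning (9) into an identity.* Let $a\ne b$, $e=b-a$, and $\Pi=\{v\mid B_a(v,e)=0\}$. For $v\in\Pi$, (9) with $S=\{a+v\}$ gives $B_b(v-e,e)\le0$. Since $\Pi$ is a subspace, it follows that $B_b(v,e)=0$ on $\Pi$.

Fix $v\in\Pi\setminus\{0\}$ and $h\in\Xi$, and set

$$S_\varepsilon=\{a+v+t(e+\varepsilon h)\mid-1\le t\le2\}.$$

The $B_a$-projection of $a$ onto $S_0$ is $a+v$, and the $B_b$-projection of $b$ is $b+v$. Both are relatively interior to the segment, and the projections remain so for small $|\varepsilon|$. Therefore

$$B_a(\varphi(a,S_\varepsilon),e+\varepsilon h)=B_b(\varphi(b,S_\varepsilon),e+\varepsilon h)=0,$$

and (9) becomes

$$\varepsilon\big[B_a(\varphi(a,S_\varepsilon),h)-\kappa B_b(\varphi(b,S_\varepsilon),h)\big]\le0 .$$

Letting $\varepsilon\to0$ from both sides, we get

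$$\rho_a(v)B_a(v,\cdot)=\kappa\,\rho_b(v)B_b(v,\cdot)\qquad(v\in\Pi\setminus\{0\}). \tag{10}$$

*Step 2: The form does not depend on the signal.* Write $B_a(x,y)=\langle C_a^{-1}x\mid y\rangle$, so that $\langle C_an\mid n\rangle>0$ for $n\ne0$. Apply (10) to $v=C_an$, where $n\perp b-a$ and $n\ne0$. It shows that $C_bn$ is a positive multiple of $C_an$. A linear map for which every nonzero vector of a subspace is an eigenvector is scalar on that subspace. Hence

$$C_b=\lambda C_a\ \text{ on }(b-a)^\perp,\quad\text{for some }\lambda>0. \tag{11}$$

Rescaling a form does not change its projections. For $a\ne0$, rescale $B_a$ so that $C_a=C_0$ on $a^\perp$. There is then a vector $z_a$ with

$$(\forall n\in\Xi)\quad C_an=C_0n+\langle n\mid a\rangle z_a .$$

Let $a$ and $b$ be linearly independent. The maps $C_a$ and $C_b$ agree on $\{a,b\}^\perp$, which is nonzero because $N\ge3$. So $\lambda=1$ in (11). Choosing $n$ with $\langle n\mid a\rangle=\langle n\mid b\rangle=1$ gives $z_a=z_b$. Thus $z_a$ is a constant vector $z$.

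If $z\ne0$, then $\langle C_az\mid z\rangle=\langle C_0z\mid z\rangle+\langle z\mid a\rangle\|z\|^2$ is negative for some $a$, which is impossible. So all the forms equal $B=B_0$.

*Step 3: Normalizing the pulls.* Let $\kappa(a,b)$ be the constant in (9) and (10) for the common form $B$, and put $\kappa(a,a)=1$. By (10), $\kappa(a,b)=\rho_a(v)/\rho_b(v)$ whenever $v\ne0$ and $B(v,b-a)=0$. Since $N\ge3$, some $v\neq0$ satisfies $B(v,a)=B(v,b)=0$. Hence $\kappa(0,a)\kappa(a,b)=\kappa(0,b)$.

Replace $\varphi(a,\cdot)$ by $\kappa(0,a)\varphi(a,\cdot)$. This preserves (6), Proposition 4, and continuity in $S$, and it makes every $\kappa$ equal to $1$. Put $f_a(v)=\varphi(a,\{a+v\})$. Then

$$B(v,b-a)=0\ \Longrightarrow\ f_a(v)=f_b(v). \tag{12}$$

*Step 4: Translation invariance and monotonicity.* Let $a,b$ be arbitrary and let $v,v'$ be linearly independent. There exists $s$ with $B(v,s)=B(v,a+v)$ and $B(v',s)=B(v',b+v')$. By (12), $f_{s-v}(v)=f_a(v)$ and $f_{s-v'}(v')=f_b(v')$. Apply (9) to the signals $s-v$ and $s-v'$ and the set $\{s\}$. This gives

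$$B(f_a(v)-f_b(v'),v-v')\ge0. \tag{13}$$

By continuity, (13) holds for all $v,v'$. Taking $v'=v-\varepsilon h$ and $\varepsilon\downarrow0$ yields $B(f_a(v)-f_b(v),h)\ge0$ for every $h$. Thus all the $f_a$ equal one map $f$, and (13) is (8). By (6) and Proposition 4, $G=G_{B,f}$.

*Step 5: Uniqueness.* Suppose that $G_{B,f}=G_{B',f'}$, and let $P'$ denote $B'$-projections. By Proposition 2, there is a linear map $L$ with $f'(P'_S0)=Lf(P_S0)$ for all $S$. Singletons show that every nonzero vector is an eigenvector of $L$, with a positive eigenvalue. So $L$ is a positive scalar and $f'=Lf$.

Now let $v,h\ne0$ satisfy $B(v,h)=0$. The $B$-projection of $0$ onto the segment from $v-h$ to $v+h$ is $v$. Its $B'$-projection lies on the same ray, so it is also $v$, and $B'(v,h)=0$. Hence $B'(v,\cdot)$ is proportional to $B(v,\cdot)$ for every $v$. The eigenvector argument shows that $B'$ is a positive multiple of $B$. ◇

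### B. Least Squares

A *box* is a product of $N$ compact intervals, possibly degenerate. It constrains each sample separately. The next axiom asks that a rule not couple samples that no constraint couples.

**(R6) Separability.** Let $S_1,\dots,S_m$ and $S'_1,\dots,S'_m$ be boxes, and let $k$ be an index such that $S_i$ and $S_i'$ have the same $k$th side for every $i$. Then the $k$th sample has the same range on $G(\sum_iw_i[S_i])$ and on $G(\sum_iw_i[S_i'])$.

*Theorem 3:* Let $N\ge3$. A rule satisfies (R1)–(R6) if and only if there are constants $q_1,\dots,q_N>0$ such that, for every formulation, $G(F)$ is the set of minimizers of (2) for the distance

$$d(x,y)^2=\sum_{k=1}^Nq_k(x_k-y_k)^2 .$$

□

*Proof:* For this distance, $\Phi$ is convex and differentiable. Its minimizers form $G_{B,f}(F)$, where $B(x,y)=\sum_kq_kx_ky_k$ and $f$ is the identity. So (R1)–(R5) hold. For boxes, $\Phi$ is a sum of functions of single samples, which gives (R6).

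Conversely, let $G=G_{B,f}$ satisfy (R6), and write $Q_kv=v_ke_k$. If $0\in G(\sum_iw_i[v^i])$, then $G(\sum_iw_i[Q_kv^i])$ contains a signal whose $k$th sample is zero. By (R3), that signal is $0$. Thus

$$\sum_iw_if(v^i)=0\ \Longrightarrow\ \sum_iw_if(Q_kv^i)=0 .$$

By Proposition 2, $f(Q_kv)=Lf(v)$ for a linear map $L$. Evaluating at the basis vectors shows that $L=Q_k$. Hence $\rho(v)=\rho(v_ke_k)$ whenever $v_k\ne0$. Applying this to $v=te_k+t'e_l$, with $k\ne l$ and $t,t'\ne0$, gives $\rho(te_k)=\rho(t'e_l)$. It follows that $\rho$ is constant.

Next let $k\ne l$, and let $I$ be the segment from $-e_l$ to $e_l$. By (R1), $G([0]+[I])=\{0\}$. By (R6), every $a\in G([0]+[e_k+I])$ therefore has $a_l=0$. Since $\rho$ is constant, $P_{e_k+I}\,a=2a$, and so $2a=e_k$. Now (5) gives $B(e_k,e_l)=0$. Hence $B$ is diagonal, and we take $q_k=B(e_k,e_k)$. ◇

The constants $q_k$ amount to a choice of units for the samples.

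### C. Closed Convex Sets in a Hilbert Space

We now pass to the setting of [6]. Let $\Xi$ be a real Hilbert space of dimension at least three, possibly infinite. Formulations consist of nonempty closed convex sets, at least one of which is bounded. We need one condition to link general sets to finite dimensional ones.

**(R7) Exhaustion.** Suppose that a closed convex set $S$ is the union of an upward directed family of polytopes $T$, and that $a\in G(F+w[T])$ for each of them. Then $a\in G(F+w[S])$.

*Theorem 4:* Let $G$ assign a subset of $\Xi$ to each such formulation, with $G(tF)=G(F)$ for $t>0$. Then $G(F)$ is the set of minimizers of (2) for every $F$ if and only if the following hold.

i) $G$ satisfies (R2) and (R7).

ii) For every subspace $V$ with $3\le\dim V<\infty$, the restriction of $G$ to compact convex subsets of $V$ is a rule on $V$. This rule satisfies (R1)–(R5), and it satisfies (R6) in every orthonormal basis of $V$. □

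*Proof:* The minimizers of (2) are the solutions of $\sum_iw_i(P_{S_i}a-a)=0$. This gives (R2) and, with Theorem 3, property ii). It also gives (R7), since $P_Ta=P_Sa$ as soon as $T$ contains $P_Sa$.

Conversely, assume i) and ii). By Theorems 2 and 3, the form attached to $V$ is diagonal in every orthonormal basis, so it is a multiple of the scalar product. Thus $G$ is the least-squares rule on all formulations made of polytopes.

Fix $a$, and let $Z$ be the linear span of the formulations that have $a$ as a solution. By Step 1 of the proof of Proposition 3, which uses only (R2) and scale invariance for this conclusion, a formulation belongs to $Z$ exactly when it has $a$ as a solution.

Let $S$ be nonempty, closed, and convex, and put $s=P_Sa$. For every polytope $T$ with $s\in T\subset S$, we have $a\in G([2a-s]+[T])$. By (R7), $[2a-s]+[S]\in Z$. Taking $T=\{s\}$ and subtracting gives $[S]-[s]\in Z$. Consequently,

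$$a\in G\Big(\sum_iw_i[S_i]\Big)\iff a\in G\Big(\sum_iw_i[P_{S_i}a]\Big)\iff\sum_iw_i(P_{S_i}a-a)=0 .$$

◇

## V. Applications and Examples

We return to $\Xi=\mathbb R^N$ and compact constraints. In this section, $d$ is the usual distance.

### A. Invariant Rules

A rule *commutes* with an invertible linear map $U$ if $G(\sum_iw_i[US_i])=UG(\sum_iw_i[S_i])$ for every formulation.

*Corollary 1:* Let $N\ge3$ and let $G$ be a rule satisfying (R1)–(R5).

i) $G$ commutes with all orthogonal maps if and only if it is the rule that minimizes $\sum_iw_i\psi(d(a,S_i))$, for some convex $C^1$ function $\psi$ on $\mathbb R_+$ with $\psi'(0)=0$ and $\psi'(t)>0$ for $t>0$.

ii) Such a rule also commutes with all dilations if and only if one can take $\psi(t)=t^p$ with $p>1$.

iii) $G$ does not commute with the map that doubles the first sample and fixes the others. □

*Proof:* By uniqueness in Theorem 2, $G_{B,f}$ commutes with $U$ if and only if

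$$B(U\cdot,U\cdot)=cB\quad\text{and}\quad U^{-1}f(U\cdot)=c'f$$

for some $c,c'>0$. For a reflection, $c=c'=1$, because $U^2$ is the identity. Invariance under all reflections therefore means that $B$ is a multiple of the usual scalar product and that $f(v)=g(\|v\|)v/\|v\|$. Such a pair is admissible exactly when $g$ is continuous, nondecreasing, and zero at $0$ only. If $\psi'=g$, then $\psi\circ d(\cdot,S)$ is convex, with gradient $-f(P_Sa-a)$ at $a$. This proves i).

Dilations impose $g(\lambda t)=c(\lambda)g(t)$ for $\lambda,t>0$. The continuous positive solutions are the multiples of powers, which proves ii). In iii), $e_1$ requires $c=4$, while $e_2$ requires $c=1$. ◇

Robust penalties such as Huber's [13] are thus compatible with the first five axioms, but not with separability. Part iii) shows that no rule obeying these axioms is independent of the units of measurement, although (1) is.

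### B. Necessity of the Hypotheses

For $N\ge3$, each rule below violates the indicated axiom and satisfies the other four among (R1)–(R5).

*1) Feasibility:* Take the weighted mean of the points of least norm of the $S_i$. This rule returns a single point even when the intersection is larger.

*2) Pooling:* Minimize $\sum_iw_id(a,S_i)$. Then $0$ solves $2[0]$ and $2[0]+[e_1]$, but not $[e_1]$. Only the "only if" half of (R2) fails.

*3) Unanimity:* Minimize

$$\sum_iw_i\min_{s\in S_i}\sum_k(s_k-a_k)^4. \tag{14}$$

For $[e_1]+[e_2]+[e_3]$, the first three samples of the solution equal $(1+2^{1/3})^{-1}$. They do not sum to one.

*4) Cases:* Minimize (2) with $w_i$ replaced by $w_i(1+\operatorname{diam}S_i)$. Let $S$ be the segment from $0$ to $e_1$. The solution of $[-e_1]+[S]$ is $-e_1/3$, whereas the two halves of $S$ give $-2e_1/5$ and $-e_1/10$.

*5) Closedness:* Minimize (2) with $w_i$ replaced by $w_i(1+\dim S_i)$. Axiom (R4) holds because every point of $S=S'\cup S''$ lies in a piece that has the dimension of $S$. If the segment in the previous example shrinks to $\{0\}$, the solution jumps from $-e_1/3$ to $-e_1/2$.

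*6) Dimension:* For $N=2$, the rule (14) satisfies all of (R1)–(R6). Only (R3) needs an argument. Let $a$ be a solution, and let $a+v^i$ be the minimizing point of $S_i$. Then $\sum_iw_i(v_k^i)^3=0$ for $k=1,2$.

If $a$ were outside the convex hull of the sets, some $(c_1,c_2)$ would satisfy $c_1v^i_1+c_2v^i_2>0$ for all $i$. This implies $c_1^3(v_1^i)^3+c_2^3(v_2^i)^3>0$ for all $i$, a contradiction.

The rule is not a least-squares rule, since the solution of $2[0]+[e_1]$ is not $e_1/3$. Nor is it of the form $G_{B,f}$, because the converse part of the proof of Theorem 3 applies to such rules in the plane. Hence Theorems 2 and 3 both fail for $N=2$.

## VI. Conclusion

For compact convex constraints in dimension at least three, five requirements on convex solution sets force a parallel projection equation. The only freedom left is a positive form and a monotone rescaling of the residuals. Samplewise separability reduces this freedom to a choice of units, and yields the least-squares solutions of [6].

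These results concern solution sets. We make no claim about the convergence of iterations for a general admissible pair. The classification also uses both halves of (R2) and the availability of constraints throughout the space. It does not cover median-type rules, or rules such as those of [3] when they are confined to the positive orthant.

## Appendix A: Proofs of Section II

*Proof of Proposition 2:* Let $\sum_jc_jx_j=0$, and write $c=c^+-c^-$ with $c^\pm\ge0$. Choose a finitely supported $u\ge0$ with $\sum_j(c_j^++u_j)x_j=0$. Then also $\sum_j(c_j^-+u_j)x_j=0$. Both relations pass to the $y_j$, and subtraction gives $\sum_jc_jy_j=0$. So $x_j\mapsto y_j$ extends to a linear map. ◇

*Proof of Proposition 3:* The signal $a$ is fixed in the first three steps.

*Step 1: Linearization.* Let $E$ be the real vector space with basis $([S])_{S\in\mathcal K}$. The set $\mathcal C=\{0\}\cup\{F\mid a\in G(F)\}$ is a convex cone by (R2), so $Z=\mathcal C-\mathcal C$ is its span. If a formulation $F$ lies in $Z$, then $F+F_2=F_1$ with $F_1,F_2\in\mathcal C$, and (R2) gives $F\in\mathcal C$. Denoting by $\pi(S)$ the class of $[S]$ in $E/Z$, we obtain

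$$a\in G\Big(\sum_iw_i[S_i]\Big)\iff\sum_iw_i\pi(S_i)=0. \tag{A1}$$

By (R1), $\pi(S)=0$ if and only if $a\in S$.

*Step 2: Balancing.* Let $a$ lie in the relative interior of a simplex with vertices $s_0,\dots,s_k$, and let $S\in\mathcal K$ be contained in the simplex. We claim that the $\pi(\{s_j\})$ satisfy a linear relation with positive coefficients, and that $\pi(S)$ lies in their span.

Let $\Delta$ be the unit simplex of $\mathbb R^{k+1}$, and let $\alpha$ be the barycentric coordinate vector of $a$. For $\varepsilon\ge0$ and $w\in\Delta$, let $\Gamma_\varepsilon(w)$ be the set of barycentric coordinate vectors of the points of $G(\varepsilon[S]+\sum_jw_j[s_j])$. By (R3), it is a nonempty compact convex subset of $\Delta$. By (R5), its graph is closed jointly in $(\varepsilon,w)$. Kakutani's theorem [14] on $\Delta\times\Delta$ gives a pair $(w,x)$ with

$$x\in\Gamma_\varepsilon(w),\qquad w\in\operatorname*{argmax}_{w'\in\Delta}\ \langle w'\mid\alpha-x\rangle. \tag{A2}$$

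Consider any such pair for $\varepsilon=0$. Let $J$ be the support of $w$, and put $\mu=\max_j(\alpha_j-x_j)\ge0$. By (R3), $x$ is supported in $J$. Hence

$$1=\sum_{j\in J}x_j=\sum_{j\in J}\alpha_j-|J|\mu .$$

Since every $\alpha_j$ is positive, $w$ has full support and $\mu=0$. So $x=\alpha$, and (A1) gives the first claim.

As $\varepsilon\downarrow0$, solutions of (A2) accumulate at a solution for $\varepsilon=0$. So $w$ has full support for some $\varepsilon>0$. The coordinates of $\alpha-x$ are then all equal, hence zero, and (A1) gives the second claim.

*Step 3: Singletons.* Put $p(v)=\pi(\{a+v\})$. Step 2 for segments shows that, for $v\ne0$ and $t\ne0$, $p(tv)$ is a multiple of $p(v)$ by a scalar with the sign of $t$.

If $v_1,\dots,v_k$ are linearly independent, so are the $p(v_j)$. Indeed, after changes of sign, a nontrivial relation would become a nonnegative relation among the $p(\pm v_j)$, with one sign for each $j$. By (A1) and (R3), $0$ would lie in the convex hull of these independent vectors, which is impossible.

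If $v_1,v_2$ are independent, apply Step 2 to the triangle with vertices $a+v_1$, $a+v_2$, and $a-v_1-v_2$. It gives

$$p(v_1+v_2)=c_1p(v_1)+c_2p(v_2)\quad\text{with }c_1,c_2>0. \tag{A3}$$

The map $\mathbb Rv\mapsto\mathbb Rp(v)$ therefore satisfies the hypotheses of Proposition 1. So $p(v)=\rho_a(v)Lv$ for $v\neq0$, where $L$ is linear and injective and $\rho_a(v)\ne0$. By (A3), $\rho_a$ has constant sign.

Fix, independently of $a$, vectors $u_0,\dots,u_N$ that span $\Xi$ and sum to zero. Scale $L$ so that $\rho_a(u_0)=1$. By Step 2 with a large simplex, every $\pi(S)$ is in the range of $L$. Set $\varphi(a,S)=L^{-1}\pi(S)$. Then (6) and (7) hold.

*Step 4: Continuity.* Let $a_n\to a$ and $S_n\to S$. The signal $a_n$ solves $\sum_jw_j[a_n+u_j]$ exactly when $w_j$ is proportional to $1/\rho_{a_n}(u_j)$, and the same statement holds at $a$. Normalize these weights and apply (R5) to their cluster points. It follows that $\rho_{a_n}(u_j)\to\rho_a(u_j)$ for each $j$.

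Choose $t_n>0$ and $c^n_j\ge0$, with total sum one and $\min_jc_j^n=0$, such that

$$t_n\varphi(a_n,S_n)+\sum_jc^n_j\rho_{a_n}(u_j)u_j=0 .$$

By (R5), every cluster point $(t,c)$ satisfies the same equation at $(a,S)$. If $t=0$, then $\min_jc_j=0$ forces $c=0$, which contradicts the normalization. So $t>0$, and $\varphi(a_n,S_n)\to\varphi(a,S)$ along the corresponding subsequence. This applies to every subsequence, which proves continuity. ◇

*Proof of Proposition 4:* Take $a$ as the origin. Write $\varphi(S)=\varphi(0,S)$ and $f(v)=\varphi(\{v\})$.

*Step 1: Witnesses.* By (7), every pull is cancelled by a suitably weighted singleton. Hence (R4) and (6) give

$$S=S'\cup S''\ \Longrightarrow\ \varphi(S)\in\{\varphi(S'),\varphi(S'')\}. \tag{A4}$$

Repeated bisection produces nested subsets of $S$ that have the same pull and whose diameters tend to zero. By continuity, $\varphi(S)=f(s)$ for some $s\in S$. We call any such $s$ a *witness* of $S$.

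If $0\in S$, the only witness is $0$. Otherwise, all witnesses lie on the ray $R(S)=\mathbb R_+\varphi(S)$. In particular, the witness is unique if $S$ lies in a hyperplane that misses $0$. Limits of witnesses are witnesses, so the witness varies continuously among sets for which it is unique.

*Step 2: Shrinking a set.* We claim that

$$0\notin S,\quad S'\in\mathcal K,\quad S\cap R(S)\subset S'\subset S\ \Longrightarrow\ \varphi(S')=\varphi(S). \tag{A5}$$

Write $S'$ as the intersection of a sequence of closed half-spaces, each containing $S'$ in its interior. Cut $S$ by them in turn. At each cut, the closed piece that is discarded misses $R(S)$, so it cannot have the pull $\varphi(S)$. By (A4), the retained piece has that pull. The retained pieces converge to $S'$, which proves (A5).

*Step 3: Enlarging a set.* Let $S\subset T$ be members of $\mathcal K$ that lie in a hyperplane missing $0$. Suppose that $S$ is a neighborhood, relative to $T$, of its witness $s$. Then $s$ is the witness of $T$.

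To see this, let $s_t$ be the witness of $(1-t)S+tT$, a set that lies between $S$ and $T$. By (A5), $s_t=s$ whenever $s_t\in S$. Thus $\{t\in[0,1]\mid s_t=s\}$ is nonempty, closed, and open, and so it contains $1$.

*Step 4: Level hyperplanes.* For each $v\ne0$, there is a hyperplane $H_v$ that contains $v$, misses $0$, and satisfies

$$S\in\mathcal K,\quad v\in S\subset H_v\ \Longrightarrow\ \varphi(S)=f(v). \tag{A6}$$

For a unit vector $n$ with $\langle n\mid v\rangle\ge0$, let $s(n)$ be the witness of the disc

$$D_n=\{x\mid\langle n\mid x-v\rangle=0,\ \|x-v\|\le\|v\|\}.$$

This witness is unique, and it equals $0$ when $\langle n\mid v\rangle=0$. Hence $n\mapsto s(n)-v$ is a continuous tangent vector field on a closed hemisphere. On the boundary it equals $-v$, which points strictly outward. The hemisphere is diffeomorphic to a closed ball, so Brouwer's theorem shows that the field vanishes at an interior point $n$.

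Let $H_v$ be the hyperplane that contains this disc $D_n$, whose witness is its center $v$. To obtain (A6), enlarge $D_n$ to $\operatorname{conv}(D_n\cup S)$ by Step 3, and then shrink to $S$ by Step 2.

*Step 5: The normals depend linearly on $v$.* If nonzero vectors $v_j$ satisfy a linear relation with positive coefficients, the $H_{v_j}$ have no common point. Indeed, if $z$ were one, the segments joining $v_j$ to $z$ would intersect and would all miss $0$. By (A6), their pulls would cancel for suitable positive weights, which contradicts (R1).

In particular, $H_v$ and $H_{-tv}$ are parallel for $t>0$. So the normal line of $H_v$ depends only on $\mathbb Rv$. This defines a map of the projective space of $\Xi$ into itself, with the following properties.

- *It preserves collinearity.* Three distinct coplanar lines through $0$ contain nonzero vectors with sum zero. The corresponding hyperplanes have no common point, so their normals are linearly dependent.
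- *It is injective.* If independent vectors $v,v'$ had the same normal line, we could rescale $v'$ so that $H_{v'}=H_v$. The segment joining them would have both pulls $f(v)$ and $f(v')$, which is impossible.
- *Its range spans $\Xi$.* No $v\ne0$ is orthogonal to all the normals, because $0\notin H_v$.

By Proposition 1, there is a linear map $A$ such that $Av$ is normal to $H_v$ for each $v\ne0$. The function $\langle Av\mid v\rangle$ does not vanish on the connected set $\Xi\setminus\{0\}$. After a change of sign, $B(x,y)=\langle Ax\mid y\rangle$ is a positive form, and

$$H_v=\{x\mid B(v,x-v)=0\}.$$

*Step 6: Segments.* Let $T$ be a segment on a line $\ell$ that misses $0$, and let $s$ be its witness. We claim that

$$(\forall x\in T)\quad B(s,x-s)\ge0. \tag{A7}$$

Let $h$ be a direction vector of $\ell$. Since $B(h,h)>0$, some $p\in\ell$ satisfies $B(p,h)=0$. Then $\ell\subset H_p$, so $p$ is the witness of $\operatorname{conv}(T\cup\{p\})$.

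If $s=p$, then (A7) holds with equality. Otherwise, Step 3 shows that $p\notin T$ and that $s$ is the endpoint of $T$ nearest to $p$. For $x\in T$ we then have $x-s=\lambda(s-p)$ with $\lambda\ge0$, and $B(s,x-s)=\lambda B(s-p,s-p)\ge0$.

*Step 7: General sets.* The case $0\in S$ is immediate. By continuity of pulls and projections, it suffices to treat sets $S$ that miss $0$ and have nonempty interior. Let $I=S\cap R(S)$, and let $p$ be the point of this segment nearest to $0$.

Take $x\in S\setminus\mathbb Rp$. By (A5), $\operatorname{conv}(I\cup\{x\})$ has the pull $\varphi(S)$. Bisect its base $I$ repeatedly, keeping the apex $x$. By (A4) and continuity, some segment joining $x$ to a point $\gamma_xp\in I$, with $\gamma_x\ge1$, has that same pull. This segment lies on a line missing $0$ and meets $R(S)$ only at $\gamma_xp$, which is therefore its witness. By (A7),

$$\varphi(S)=f(\gamma_xp),\qquad B(p,x)\ge\gamma_xB(p,p)\ge B(p,p). \tag{A8}$$

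Such points $x$ are dense in $S$. Hence $B(p,x-p)\ge0$ throughout $S$, and $p$ is the $B$-projection of $0$ onto $S$. Finally, letting $x\to p$ in (A8) gives $\gamma_x\to1$, so $\varphi(S)=f(p)$. ◇
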